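# Saddle Points and High-Dimensional Consistency in Variational Bayes Portfolio Construction

Claude

*Autonomous unpublished manuscript*

**Abstract.** Nguyen, Ridgway and Vernade (2024) write the Bayes portfolio for exponential utility as a min–max problem, and relax its inner maximum to mean-field distributions. We show that under their Wishart priors both inner problems have value $+\infty$ at every nonzero portfolio. We then prove a replacement for Gaussian regression models, including their i.i.d. and autoregressive models. A localized mean-field game has a unique saddle point below an explicit and sharp risk threshold, and its fixed-point iteration is a contraction. Consistency follows without their assumption on the fixed points. We also give finite-sample bounds on the distance to the exact Bayes decision under a cap on the covariance, valid when the number of assets $d$ is proportional to the sample size $n$. In that regime the mean-field decision is inconsistent, but changing one scalar in the iteration reduces its error to $O(n^{-2})$ in the i.i.d. model. The cap may grow up to a sharp threshold of order $n\log n$, past which the Bayes decision moves to the least-norm portfolio.

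## 1 Introduction

An investor must choose weights $\delta\in\mathcal D\subset\mathbb R^d$ without knowing the law of the next return $Y_{n+1}$. The Bayesian approach averages the utility over the joint posterior $\pi_n$ of $Y_{n+1}$ and the parameters. For exponential utility with risk parameter $\lambda>0$, it minimizes

$$\log \mathbb E_{\pi_n}\big[e^{-\lambda\delta^\top Y_{n+1}}\big]=\sup_\rho\big\{-\lambda\delta^\top\mathbb E_\rho[Y_{n+1}]-\mathrm{KL}(\rho,\pi_n)\big\}.\tag{1}$$

This min–max form, which follows from the Donsker–Varadhan formula, is Theorem 1 of Nguyen, Ridgway and Vernade (2024), henceforth NRV. They restrict $\rho$ to product measures and obtain a variational Bayes (VB) algorithm for three models: Gaussian–Wishart (GW), autoregressive (AR) and Gaussian process (GP). Their Theorem 2 states that in the first two models the resulting decision tends to a Markowitz decision. It concerns fixed $d$, gives no rate, and assumes that the variational fixed points converge. For these models, the distance to the Bayes decision is examined only numerically.

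Three questions remain. The first is whether (1) is finite. The second is whether the mean-field game has a saddle point, since product measures do not form a convex set. The third is how accurate its solution is when $d$ is comparable to $n$, as in the experiments of NRV.

**Contributions.** Both (1) and its mean-field relaxation are infinite in all three models (**Proposition 1**). Our main result is a saddle-point theorem for the mean-field game itself, after a localization that is inactive at the solution (**Theorem 1**). It holds for all $n$ and $d$, up to a sharp threshold. We deduce linear convergence of both loops of the algorithm (**Proposition 2**). We then show that the VB decision is at distance of order $d/n$ from the Bayes decision with capped covariance, and we remove this error by a scalar correction (**Theorem 2**). Finally, we find the size of cap at which these conclusions fail, and the limit of the Bayes decision beyond it (**Theorem 3**). Appendix A discusses earlier work and the ideas borrowed from it.

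**Notations.** We write $|\cdot|$ for the Euclidean or Frobenius norm, $\|\cdot\|$ for the operator norm, $\|\cdot\|_1$ for the trace norm, and $|v|_A=(v^\top Av)^{1/2}$. A $d\times d$ matrix also acts on $\mathbb R^{d\times q}$ by left multiplication. For a symmetric operator $Q$ on $\mathbb R^{d\times q}$, the partial trace $\operatorname{ptr}Q$ is the sum of its $q$ diagonal $d\times d$ blocks. It does not depend on the orthonormal basis of $\mathbb R^q$, it preserves the order $\preceq$, and $\|\operatorname{ptr}Q\|\le q\|Q\|$. The Wishart law $\mathcal W(\nu,\psi)$ has mean $\nu\psi$. The inverse of a precision matrix, $\Lambda$ or $L$, is always denoted $\Sigma$.

## 2 Problem Setting

Let $x_t\in\mathbb R^q$ be known at time $t-1$. We consider the model

$$Y_t\mid B,\Lambda,\text{past}\sim\mathcal N(Bx_t,\Lambda^{-1}),\qquad \pi_0(B)\propto e^{-\frac12\langle B-B_0,P_0(B-B_0)\rangle},\qquad\Lambda\sim\mathcal W(\nu_0,\psi_0).\tag{2}$$

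Here $B$ and $\Lambda$ are independent a priori, and $P_0\succeq0$ is any operator on $\mathbb R^{d\times q}$. The flat prior $P_0=0$ is allowed. The set $\mathcal D$ is nonempty, closed and convex, and we write $a=\lambda\delta$.

Assume that $G=\sum_{t\le n}x_tx_t^\top$ is invertible, and let $\hat B$ be the least-squares estimate. Put

$$S=\psi_0^{-1}+\sum_{t\le n}(Y_t-\hat Bx_t)(Y_t-\hat Bx_t)^\top,\quad\hat\mu=\hat Bx_{n+1},\quad u=G^{-1/2}x_{n+1},\quad h=|u|^2,$$

$$\nu=n+\nu_0-q,\qquad k=\nu-d-1,\qquad N=\nu+q+1,\qquad\hat\Sigma=S/k.$$

We assume $k>0$. Use the coordinates $W=(B-\hat B)G^{1/2}$ and $e=y-\hat\mu-Wu$, where $y$ is the value of $Y_{n+1}$. The joint posterior density is then

$$\pi_n(y,W,\Lambda)\propto(\det\Lambda)^{\frac{N-d-1}2}\exp\Big\{-\tfrac12\operatorname{tr}\big[\Lambda(S+WW^\top+ee^\top)\big]-\tfrac12\langle W,PW\rangle-\langle Z,W\rangle\Big\},\tag{3}$$

where $PW=[P_0(WG^{-1/2})]G^{-1/2}$ and $Z=[P_0(\hat B-B_0)]G^{-1/2}$.

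Let $\mathcal F$ be the set of product measures $\rho=\rho_y\otimes\rho_W\otimes\rho_\Lambda$ with $\mathrm{KL}(\rho,\pi_n)<\infty$. The payoff of the game is

$$J(a,\rho)=-a^\top\mathbb E_\rho[Y_{n+1}]-\mathrm{KL}(\rho,\pi_n).$$

## 3 The Mean-Field Decision as a Saddle Point

### 3.1 An Obstruction

**Proposition 1.** *In model (2), and in the GP model of NRV, every dataset and every $a\neq0$ give*

$$\sup_{\rho\in\mathcal F}J(a,\rho)=\log\mathbb E_{\pi_n}\big[e^{-a^\top Y_{n+1}}\big]=+\infty.$$

*Proof.* Let $\rho_W$ be standard Gaussian, $\rho_y=\mathcal N(-sa,I)$ and $\rho_\Lambda=\mathcal W(N,I/(Ns))$, and let $s\to\infty$. The entropy of $\rho$ and $\mathbb E_\rho\log\det\Lambda$ are $O(\log s)$. Since $\mathbb E_\rho\Lambda=I/s$, the expression in braces in (3) has expectation $-s|a|^2/2+O(1)$. Hence

$$J(a,\rho)=s|a|^2-s|a|^2/2+O(\log s)\to\infty.$$

In the GP model, take the prior as the factor for the mean function and $N=n+\nu_0+1$. The same computation applies. Finally, Jensen's inequality gives $J(a,\rho)\le\log\mathbb E_{\pi_n}e^{-a^\top Y_{n+1}}$. ∎

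On the simplex, both objectives of NRV are therefore identically infinite. No solution of the mean-field equations is a global maximizer, and a different variational principle is needed to describe it.

### 3.2 Main Result

For $\rho\in\mathcal F$ let $\Sigma_\rho=(\mathbb E_\rho\Lambda)^{-1}$. For $\kappa>0$ put $N_\kappa=\kappa+q+1$ and

$$\mathcal C_\kappa=\{\Sigma:\ S/N_\kappa\preceq\Sigma\preceq2S/\kappa\},\qquad\mathcal F_\kappa=\{\rho\in\mathcal F:\ \Sigma_\rho\in\mathcal C_\kappa\},$$

$$J_\kappa(a,\rho)=J(a,\rho)+\tfrac{\nu-\kappa}2\log\det\Sigma_\rho,\qquad\mathcal R_\kappa(a)=\sup_{\rho\in\mathcal F_\kappa}J_\kappa(a,\rho).$$

The value $\kappa=\nu$ gives the payoff of NRV. The value $\kappa=k$ gives our corrected payoff. Next, set

$$Z_a=Z+au^\top,\qquad A_a=aa^\top+Z_aZ_a^\top,\qquad\theta_\kappa(a)=\tfrac2\kappa\sqrt{\operatorname{tr}(SA_a)}.$$

Let $U$ be right multiplication by $I_q+uu^\top$, and let $P'=U^{-1/2}PU^{-1/2}$. With $Q=(\Sigma^{-1}+P)^{-1}$ and $Q'=(\Sigma^{-1}+P')^{-1}$, define the fixed-point operator

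$$T_a(\Sigma)=\frac1{N_\kappa}\Big(S+\Sigma aa^\top\Sigma+(QZ_a)(QZ_a)^\top+\Sigma+\operatorname{ptr}Q'\Big).\tag{4}$$

**Theorem 1 (Mean-field saddle point).** *Let $\kappa>0$. The function $\mathcal R_\kappa(a)-|a|_S^2/(2N_\kappa)$ is finite and convex on $\mathbb R^d$, so $\mathcal R_\kappa$ has a unique minimizer $\hat a_\kappa=\lambda\hat\delta_\kappa$ on $\lambda\mathcal D$.*

1. *If $\theta_\kappa(a)<1$, then $J_\kappa(a,\cdot)$ has a unique maximizer $\hat\rho_\kappa(a)$ on $\mathcal F_\kappa$. Its matrix $\Sigma_\kappa(a)=\Sigma_{\hat\rho_\kappa(a)}$ lies in the interior of $\mathcal C_\kappa$, and is the only fixed point of $T_a$ with $0\prec\Sigma\preceq2S/\kappa$.*

2. *If $\theta_\kappa(\hat a_\kappa)<1$, then $(\hat\delta_\kappa,\hat\rho_\kappa(\hat a_\kappa))$ is the unique saddle point of $J_\kappa(\lambda\delta,\rho)$ on $\mathcal D\times\mathcal F_\kappa$. In particular,*
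$$\min_{\delta\in\mathcal D}\max_{\rho\in\mathcal F_\kappa}J_\kappa(\lambda\delta,\rho)=\max_{\rho\in\mathcal F_\kappa}\inf_{\delta\in\mathcal D}J_\kappa(\lambda\delta,\rho).$$

3. *Suppose that $P_0=0$ and $\theta_\kappa(a)>1$, or that $P_0$ is arbitrary and $2|a|_S>\kappa+q$. Then $T_a$ has no positive definite fixed point, and its iterates diverge from every positive definite starting point.*

The threshold $\theta_\kappa=1$ is thus exact for the flat prior. For any fixed prior, in the fixed-dimensional setting of Corollary 1 below, parts 1 and 3 place the threshold at $\lambda^2\delta^\top\hat\Sigma\delta=(1+o(1))\,n/4$ for $\kappa\in\{k,\nu\}$. Since $\theta_\kappa$ is convex, on a simplex it suffices to check the vertices.

The proof starts from a reduction to one matrix variable, derived in Appendix C.

**Lemma 1 (Profile of the payoff).** *Among the $\rho\in\mathcal F$ with $\mathbb E_\rho\Lambda=L$, the payoff $J_\kappa(a,\rho)$ has a unique maximizer. Up to a constant independent of $(a,L)$, the maximum is*

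$$\Phi_\kappa(a,L)=\tfrac\kappa2\log\det L-\tfrac12\operatorname{tr}(SL)-\tfrac12\log\det(I+\Sigma P')-a^\top\hat\mu+\tfrac12a^\top\Sigma a+\tfrac12\langle Z_a,QZ_a\rangle.\tag{5}$$

*Moreover $2\nabla_L\Phi_\kappa=N_\kappa(\Sigma-T_a(\Sigma))$, and the maximizer satisfies*

$$-\mathbb E_\rho[Y_{n+1}]=\nabla_a\Phi_\kappa=g(a,\Sigma):=-\hat\mu+\Sigma a+(QZ_a)u.$$

*For $\kappa=\nu$, the solutions of the mean-field equations (Proposition 1 of NRV) are exactly these maximizers at the fixed points of $T_a$.*

*Proof of Theorem 1.* By Lemma 1, $\mathcal R_\kappa$ is, up to a constant, the maximum of $\Phi_\kappa$ over the compact convex set $\{L:L^{-1}\in\mathcal C_\kappa\}$. For each such $L$, the Hessian of $\Phi_\kappa$ in $a$ is at least $\Sigma\succeq S/N_\kappa$. This proves the first assertion.

*Concavity.* Let $X=[a,Z_a]\in\mathbb R^{d\times(1+q)}$, so that $XX^\top=A_a$. Let $\mathbf Q=\Sigma\oplus Q$, $V=\mathbf QX$ and $t=\operatorname{tr}(\Sigma A_a)$. The operator $\tilde{\mathbf Q}=L^{1/2}\mathbf QL^{1/2}$ satisfies $0\preceq\tilde{\mathbf Q}\preceq I$. Therefore $\tilde V=L^{1/2}V=\tilde{\mathbf Q}\Sigma^{1/2}X$ satisfies $|\tilde V|^2\le t$.

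Denote by a dot the derivative in the direction $\dot L=L^{1/2}HL^{1/2}$, with $H$ symmetric. Then $L^{1/2}\dot V=-\tilde{\mathbf Q}H\tilde V$. Since $EE^\top\preceq|E|^2I$ for every matrix $E$,

$$VV^\top\preceq t\Sigma,\qquad\dot V\dot V^\top\preceq t\|H\|^2\Sigma.\tag{6}$$

The last two terms of (5) sum to $\frac12\langle X,\mathbf QX\rangle$. Their second derivative in this direction is $\langle H\tilde V,\tilde{\mathbf Q}H\tilde V\rangle\le t|H|^2$. The function

$$\log\det(I+\Sigma P')=\int_0^1\operatorname{tr}\big[P'(L+sP')^{-1}\big]\,ds$$

is convex in $L$, because matrix inversion is operator convex. Hence

$$D_L^2\Phi_\kappa[\dot L,\dot L]\le-(\kappa/2-t)\,|H|^2.\tag{7}$$

*Part 1.* Write $\theta=\theta_\kappa(a)$. For $\Sigma\preceq2S/\kappa$ we have

$$t\le\theta^2\kappa/2,\qquad t\Sigma\preceq\theta^2S.\tag{8}$$

By (7), $\Phi_\kappa(a,\cdot)$ is strictly concave on $\{L\succeq\frac\kappa2S^{-1}\}$. Using (6), (8) and $\operatorname{ptr}Q'\preceq q\Sigma$, we also get

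$$S\prec N_\kappa T_a(\Sigma)\preceq\Big(1+\theta^2+\frac{2(q+1)}\kappa\Big)S\prec\frac{2N_\kappa}\kappa S.$$

So $T_a$ maps $\mathcal C_\kappa$ into its interior, and Brouwer's theorem gives a fixed point there. Fixed points are critical points of $\Phi_\kappa(a,\cdot)$. By strict concavity this one is the unique critical point, and the unique maximizer, in the stated region. Lemma 1 then gives the uniqueness of $\hat\rho_\kappa(a)$.

*Part 2.* By (7) and the implicit function theorem, $\mathcal R_\kappa$ is smooth on $\{\theta_\kappa<1\}$, with

$$\nabla\mathcal R_\kappa(a)=g(a,\Sigma_\kappa(a))=-\mathbb E_{\hat\rho_\kappa(a)}[Y_{n+1}].$$

Let $\hat\rho=\hat\rho_\kappa(\hat a_\kappa)$. The payoff is affine in $a$, so for every $a\in\lambda\mathcal D$,

$$J_\kappa(a,\hat\rho)-J_\kappa(\hat a_\kappa,\hat\rho)=\nabla\mathcal R_\kappa(\hat a_\kappa)^\top(a-\hat a_\kappa)\ge0.$$

Together with part 1, this is the saddle-point property. At any saddle point, the first coordinate minimizes $\mathcal R_\kappa$ and the second is a best response to it. Both are unique.

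*Part 3.* Let $x=a^\top\Sigma a$ and $x^+=a^\top T_a(\Sigma)a$. Dropping two nonnegative terms in (4) gives

$$N_\kappa(x^+-x)\ge|a|_S^2+x^2-(\kappa+q)x\ge|a|_S^2-(\kappa+q)^2/4.$$

If $P_0=0$, then $Z=0$ and $Q=Q'=\Sigma$, so

$$N_\kappa(x^+-x)=|a|_S^2+(1+h)x^2-\kappa x\ge\frac{\kappa^2(\theta^2-1)}{4(1+h)}.$$

Under either hypothesis, each iteration increases $x$ by at least a fixed positive amount. ∎

### 3.3 The Algorithm and its Correction

Start from $\Sigma=S/\kappa$ and any $a\in\lambda\mathcal D$, and alternate two steps.

**i) Fixed-point step.** Iterate $\Sigma\leftarrow T_a(\Sigma)$ to convergence.

**ii) Gradient step.** Take a projected gradient step on $\lambda\mathcal D$, using $\nabla\mathcal R_\kappa(a)=g(a,\Sigma)$.

For $\kappa=\nu$ this is the algorithm of NRV, with the two Gaussian factors updated jointly. We call $\hat\delta_\nu$ the *VB decision* and $\hat\delta_k$ the *corrected decision*. The correction changes only the divisor in (4), from $n+\nu_0+1$ to $n+\nu_0-d$.

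## 4 Specific Statistical Models

### 4.1 Gaussian–Wishart (GW)

Take $q=1$ and $x_t=1$, with prior $\mathcal N(\mu_0,\Lambda_0^{-1})$ on the mean. Then $\hat\mu$ is the sample mean, and

$$h=1/n,\qquad P=\Lambda_0/n,\qquad Z=\Lambda_0(\hat\mu-\mu_0)/\sqrt n.$$

In their experiments, NRV take $\nu_0=d$, $\mu_0=\hat\mu$, $\Lambda_0=I$, and $\psi_0^{-1}$ equal to $d$ times the sample covariance. These choices give $Z=0$, $\nu=n+d-1$ and $k=n-2$.

### 4.2 Autoregressive Models (AR)

Take $q=d$ and $x_t=Y_{t-1}$, with $\Lambda$ the precision of the innovations, as in the derivations of NRV. Their matrix normal prior has $P_0=(V_0\otimes U_0)^{-1}$ in vectorized form. Stacking $p$ lags in $x_t$ gives the AR($p$) model, with $q=pd$.

## 5 Theoretical Guarantees

The proofs for this section are in Appendix B.

### 5.1 Numerical Convergence

Let $d_T(\Sigma_0,\Sigma_1)=\|\log(\Sigma_0^{-1/2}\Sigma_1\Sigma_0^{-1/2})\|$ be the Thompson metric.

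**Proposition 2 (Linear convergence).** *If $\theta_\kappa(a)\le\theta<1$, then $T_a$ is a contraction of $(\mathcal C_\kappa,d_T)$ with factor*

$$\gamma=\frac{\theta\kappa+2q+2}{\kappa+2q+2}<1.$$

*Moreover,*

$$\frac S{N_\kappa}\preceq\nabla^2\mathcal R_\kappa(a)\preceq\beta S,\qquad\beta=\frac{2(1+h)}{\kappa(1-\theta^2)}.$$

The inner loop therefore converges all the way up to the threshold of Theorem 1. For the outer loop, suppose $\theta_\kappa\le\theta<1$ on $\lambda\mathcal D$, and run projected gradient descent for the inner product given by $S$, with step $1/\beta$. By the standard bound for smooth strongly convex functions (Beck, 2017, Theorem 10.29), each step multiplies $|a-\hat a_\kappa|_S^2$ by at most $1-1/(\beta N_\kappa)$.

### 5.2 Statistical Consistency

By Proposition 1, a Bayes decision needs a modified model. For a matrix $M\succ0$, restrict the prior to $\{\Lambda^{-1}\preceq M\}$, and define

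$$\mathcal R^M(a)=\log\mathbb E_{\pi_n}\big[e^{-a^\top Y_{n+1}}\bigm|\Lambda^{-1}\preceq M\big],\qquad\delta^*_M=\operatorname*{argmin}_{\delta\in\mathcal D}\mathcal R^M(\lambda\delta).$$

The function $\mathcal R^M$ is finite, by (14) below. It is the cumulant generating function of a law with full support, so it is strictly convex and coercive. Hence $\delta_M^*$ is well defined. The decisions $\hat\delta_\nu$ and $\hat\delta_k$ do not depend on $M$.

We also use the Markowitz decision

$$\delta_{\rm Mwz}=\operatorname*{argmin}_{\delta\in\mathcal D}\Big\{\tfrac{\lambda(1+h)}2\,\delta^\top\hat\Sigma\delta-\delta^\top\hat\mu\Big\}.$$

The next assumption involves only quantities computed from the data and the prior. It does not require the model to be well specified.

**Assumption 1.** *For a constant $K\ge2$:*

- *(a) $d\le Kk$, $q\le Kk$ and $h\le K$;*
- *(b) $\|\hat\Sigma^{1/2}P\hat\Sigma^{1/2}\|\le K/k$ and $\|\hat\Sigma^{1/2}Z\|^2\le K/k$;*
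- *(c) $\lambda|\delta_{\rm Mwz}|_{\hat\Sigma}\le K$.*

Condition (b) says that the prior on $B$ has the weight of a bounded number of observations.

**Theorem 2 (Finite-sample consistency).** *There are constants $C$ and $k_0$, depending only on $K$, with the following property. Suppose that Assumption 1 holds, that $k\ge k_0$, and that*

$$C\hat\Sigma\preceq M\preceq K(k\log k)\hat\Sigma,\qquad\operatorname{tr}(MA_{\lambda\delta_{\rm Mwz}})\le(1-1/K)\,k\log k.\tag{9}$$

*Then part 2 of Theorem 1 applies for $\kappa=k$ and for $\kappa=\nu$. With $r=q+kh$,*

$$\lambda|\hat\delta_k-\delta_M^*|_{\hat\Sigma}\le C\Big(\frac1{k^2}+\frac{dr}{k^3}\Big),\tag{10}$$

$$\lambda|\hat\delta_k-\delta_{\rm Mwz}|_{\hat\Sigma}\le\frac{C\sqrt r}k,\qquad\lambda|\hat\delta_\nu-\delta_M^*|_{\hat\Sigma}\le\frac{Cd}k.\tag{11}$$

*If $\mathcal D$ is a cone, such as $\mathbb R^d$ or $\mathbb R_+^d$, then also*

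$$\lambda\Big|\hat\delta_\nu-\Big(1+\frac{d+1}k\Big)\delta_M^*\Big|_{\hat\Sigma}\le\frac{Cd\sqrt r}{k^2}.\tag{12}$$

Since $r\le2Kk$, the bound (10) is always $O(1/k)$, and the right side of (12) is $o(d/k)$. So the VB decision is overleveraged by the factor $1+(d+1)/k$, and the order $d/k$ in (11) is attained. The term $k^{-2}$ in (10) is also attained (Appendix B.3).

In fixed dimension, we obtain the consistency statement of NRV with rates and with no assumption on the fixed points.

**Corollary 1 (Fixed dimension).** *Fix $d$, $q$ and $\lambda$, let $\mathcal D$ be compact, and let $\nu_0,\psi_0^{-1},B_0,P_0$ stay bounded. Suppose that $n^{-1}\sum_{t\le n}z_tz_t^\top$ has a positive definite limit, where $z_t=(x_t,Y_t)$. Let $M=m_nI$ with $m_n\to\infty$ and $m_n=o(n\log n)$. Then*

$$|\hat\delta_\nu-\delta_{\rm Mwz}|=o(n^{-1/2}),\qquad|\hat\delta_\nu-\delta_M^*|=O(n^{-1}),\qquad|\hat\delta_k-\delta_M^*|=O(n^{-2}).$$

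The hypothesis on $(z_t)$ holds almost surely if it is stationary and ergodic with a finite, nonsingular second-moment matrix. It also holds for a stable Gaussian autoregression from any initial value.

**Corollary 2 (Proportional dimension).** *Consider the GW model with the hyperparameters of NRV, $\lambda$ fixed and $\mathcal D=\mathbb R^d$. Let the returns be i.i.d. $\mathcal N(\mu_*,\Sigma_*)$, with $|\mu_*|$, $\|\Sigma_*\|$ and $\|\Sigma_*^{-1}\|$ bounded. Let $d/n\to\phi\in(0,1)$, and take $M$ as in Corollary 1. Then $|\delta_M^*|$ is bounded away from zero with probability tending to one, and*

$$\frac{|\hat\delta_\nu-\delta_M^*|}{|\delta_M^*|}\xrightarrow{\ \mathbb P\ }\phi,\qquad|\hat\delta_k-\delta_M^*|=O_{\mathbb P}(n^{-2}).$$

### 5.3 Larger Caps

**Theorem 3 (Transition at $n\log n$).** *Consider the GW model under the hypotheses of Corollary 1, except that now $(n\log n)/m_n\to b\in[0,\infty)$. Let $\mu_\infty$ and $\Sigma_\infty$ be the limits of $\hat\mu$ and $\hat\Sigma$, and let $\delta_{\min}$ be the point of $\mathcal D$ of least Euclidean norm. If $\lambda^2|\delta_{\min}|^2<b$, then*

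$$\delta_M^*\to\operatorname*{argmin}\Big\{\tfrac\lambda2\delta^\top\Sigma_\infty\delta-\delta^\top\mu_\infty:\ \delta\in\mathcal D,\ \lambda^2|\delta|^2\le b\Big\}.$$

*Otherwise $\delta_M^*\to\delta_{\min}$.*

In this setting, (9) holds eventually, for some $K$, whenever $\lambda^2\lim|\delta_{\rm Mwz}|^2<b$. Under the reverse strict inequality, the Bayes and Markowitz limits differ unless both equal $\delta_{\min}$. The leading constant $1$ in the trace condition of (9) is therefore sharp. On the simplex, the Bayes decision tends to equal weights, whatever the data, once $b\le\lambda^2/d$.

## 6 Conclusion

Under a Wishart prior, the unrestricted min–max problem is infinite. The mean-field equations nevertheless describe the unique saddle point of a localized game, up to a sharp risk threshold. After a scalar correction, this saddle point approximates the Bayes decision for all caps in (9) at once, even when $d$ is proportional to $n$.

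**Gaussian process models.** Proposition 1 covers the GP model, but our positive results need the regression form (2) with $G$ invertible. General kernels remain open.

**Constants.** Theorem 1 and Proposition 2 are fully explicit. We have not optimized $C$ and $k_0$ in Theorem 2, and the proof gives large values for them.

## A Relation to Earlier Work

**Infinite expected utility.** Geweke (2001) observed that Bayesian learning of a variance can destroy the existence of expected utility. Weitzman (2007) bounded the prior support and stressed the sensitivity to that bound. Proposition 1 shows that the divergence survives the mean-field restriction, and Theorem 3 finds the scale at which the bound changes the portfolio. Norm-constrained portfolios were studied by DeMiguel et al. (2009). Equal weights arise as a limit of robust portfolios in Pflug et al. (2012).

**Variational decisions.** Loss-calibrated VB is due to Lacoste-Julien et al. (2011). Jaiswal et al. (2019a,b) derive it from the Donsker–Varadhan formula and prove consistency and optimality-gap bounds. Their finite-sample bounds assume an exponential moment under the prior, which fails here. Han and Yang (2019) and Katsevich and Rigollet (2023) prove higher-order accuracy of variational means for nearly Gaussian posteriors. In Corollary 2 there are of order $n^2$ parameters, and we use no Gaussian approximation.

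**The correction.** A scalar factor between the plug-in and Bayesian mean–variance portfolios is classical for diffuse priors; see Kan and Zhou (2007). In a conjugate exponential family, the posterior mean of the mean parameter corresponds to the mode in the natural parameter (Diaconis and Ylvisaker, 1979; see also Okudo and Yano, 2023). This suggests the choice $\kappa=k$. Theorem 2 supplies the error bound under an exponential tilt and a non-conjugate prior, uniformly in the dimension.

**Tools.** Our integration by parts is a form of the Stein–Haff identity (Haff, 1979). Thompson-metric contraction is an established method for matrix iterations; see Sra and Hosseini (2015).

## B Proofs of Section 5

### B.1 Auxiliary Lemmas

**Lemma 2.** *Let $R$ be $\alpha$-strongly convex and $F$ convex on $\mathbb R^d$, with minimizers $a_R$ and $a_F$ on the same convex set. If both are differentiable at a point $a$ of the segment $[a_R,a_F]$, then $\alpha|a-a_R|\le|\nabla R(a)-\nabla F(a)|$.*

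*Proof.* Move from $a_R$ to $a_F$ at unit speed. The right derivative of $R$ is nonnegative at the start, so its derivative at $a$ is at least $\alpha|a-a_R|$. The convex function $F$ is minimal at the end of the segment, so its derivative at $a$ is nonpositive. ∎

Let $\ell_a(\Lambda)$ be $\Phi_k(a,\Lambda)$ with $P$ in place of $P'$. Multiplying (3) by $e^{-a^\top y}$ and integrating out $y$ and $W$ gives a constant multiple of $e^{\ell_a}$. Hence

$$\mathcal R^M(a)=-a^\top\hat\mu+\log\frac{\mathcal I(a)}{\mathcal I(0)},\qquad\mathcal I(a)=\mathbb E_\omega\big[e^{f_a}\mathbf 1_{\Sigma\preceq M}\big],\qquad\omega=\mathcal W(\nu,S^{-1}),\tag{13}$$

where $f_a=\frac12a^\top\Sigma a+\frac12\langle Z_a,QZ_a\rangle-\frac12\log\det(I+\Sigma P)$. Since $Q\preceq\Sigma$,

$$-\tfrac12dq\|P\|\|\Sigma\|\le f_a\le\tfrac12\operatorname{tr}(\Sigma A_a).\tag{14}$$

In the rest of B.1 and in B.3 we change variables by $y\mapsto\hat\Sigma^{-1/2}y$, $W\mapsto\hat\Sigma^{-1/2}W$ and $a\mapsto\hat\Sigma^{1/2}a$. This changes the payoffs only by constants and preserves (9). It makes $\hat\Sigma=I$ and $S=kI$.

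We assume (a) and (b) of Assumption 1, and take $|a|\le K'$ for a constant $K'$. The constants in $O(\cdot)$ and $\lesssim$, and the meaning of "large $k$", depend only on $K$, $K'$ and, in Lemma 4, $\eta$. Remainders are in operator norm for matrices and operators, and in Euclidean norm for vectors. Using $|Z|^2\le q\|Z\|^2$, we have

$$\|P'\|\le\|P\|\lesssim\frac1k,\qquad h+|Z_a|^2\lesssim\frac rk\lesssim1,\qquad|Zu|\lesssim\frac{\sqrt r}k,\qquad k\le\nu\le N\lesssim k.\tag{15}$$

For $\kappa\in\{k,\nu\}$, it follows that $\theta_\kappa(a)\lesssim k^{-1/2}$. So $\Sigma_\kappa(a)\preceq2I$ is defined for large $k$. Also, $\mathcal R_\kappa$ is strongly convex on $\mathbb R^d$ with modulus $k/N\gtrsim1$.

Put $\Xi_a=A_a-\operatorname{ptr}P$ and $\Psi(\Sigma)=k\Sigma-kI-\Sigma\Xi_a\Sigma$. Then $\|\Xi_a\|\lesssim1$ and $\|\Xi_a\|_1\lesssim1+dq/k$. For matrices of bounded norm and large $k$,

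$$\|\Psi(\Sigma_1)-\Psi(\Sigma_2)\|\ge\tfrac k2\|\Sigma_1-\Sigma_2\|.\tag{16}$$

**Lemma 3.** *For $\|\Sigma\|\lesssim1$ and $\kappa\in\{k,\nu\}$,*

$$2\nabla_L\Phi_\kappa=\kappa\Sigma-kI-\Sigma\Xi_a\Sigma+O(1/k),\qquad2\nabla\ell_a=\Psi(\Sigma)+O(1/k),\tag{17}$$

$$g(a,\Sigma)=-\hat\mu+\Sigma\big((1+h)a+Zu\big)-(\Sigma P\Sigma Z_a)u+O(k^{-2}).\tag{18}$$

*Consequently,*

$$\nabla\mathcal R_\kappa(a)=-\hat\mu+\tfrac k\kappa\big((1+h)a+Zu\big)+O(1/k).\tag{19}$$

*Proof.* The resolvent identity gives $Q=\Sigma-\Sigma P\Sigma+\Sigma PQP\Sigma$, and the last term is $O(k^{-2})$. This proves (18). It also gives

$$(QZ_a)(QZ_a)^\top=\Sigma Z_aZ_a^\top\Sigma+O(1/k),\qquad q\Sigma-\operatorname{ptr}Q=\Sigma(\operatorname{ptr}P)\Sigma+O(q/k^2).$$

The second expansion holds for $(Q',P')$ as well.

Choose an orthonormal basis of $\mathbb R^q$ with $u$ along the first vector. The diagonal blocks of $P'$ equal those of $P$, except that the first is divided by $1+h$. So $\|\operatorname{ptr}(P-P')\|\le\|P\|\lesssim1/k$. Substituting these estimates in the gradient formula of Lemma 1 proves (17).

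At the fixed point, (17) gives $\Sigma_\kappa(a)=(k/\kappa)I+O(1/k)$. Then (18) gives (19). ∎

**Lemma 4 (Gradient of the Bayes risk).** *Let $\eta\in(0,1)$. There is a constant $t_0$, depending only on $K,K',\eta$, such that if $M\succeq2t_0I$, $\operatorname{tr}(MA_a)\le(1-\eta)k\log k$ and $k$ is large, then*

$$|\nabla\mathcal R^M(a)-\nabla\mathcal R_k(a)|\lesssim k^{-2}+dr/k^3.$$

*Proof.* Let $\tilde\pi$ have density proportional to $e^{\ell_a}\mathbf 1_{\Sigma\preceq M}$. Differentiating (13) gives $\nabla\mathcal R^M(a)=\mathbb E_{\tilde\pi}\,g(a,\Sigma)$.

**Step 1: tails.** For a unit vector $v$, the Bartlett decomposition shows that $k/(v^\top\Sigma v)$ is $\chi^2_{\nu-d+1}=\chi^2_{k+2}$ under $\omega$. Hence

$$\mathbb E_\omega(v^\top\Sigma v)^{k/2}=\frac{(k/2)^{k/2}}{\Gamma(k/2+1)}\le e^{k/2}.$$

The unit sphere has a $1/4$-net with at most $9^d$ points, and $\|\Sigma\|\le2\max v^\top\Sigma v$ over this net. Since $d\le Kk$, there is a constant $C_0\ge1$ with

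$$\mathbb E_\omega\|\Sigma\|^{k/2}\le9^d(2e)^{k/2}\le C_0^k.\tag{20}$$

By Markov's inequality, $\omega(\|\Sigma\|\le4C_0^2)\ge1/2$. We will take $t_0\ge4C_0^2$. Since $dq\|P\|\le K^3k$, the lower bound in (14) gives a constant $C_1$, independent of $t_0$, with

$$\mathcal I(a)\ge C_1^{-k}.\tag{21}$$

Now let $\Sigma\preceq M$ and $\|\Sigma\|\ge1$. If $\|\Sigma\|\le k^{1-\eta/2}$, then (14) gives $f_a\le k$ for large $k$. Otherwise,

$$f_a\le\tfrac{1-\eta}2k\log k\le\tfrac k2(1-\eta/2)\log\|\Sigma\|.$$

In both cases $e^{f_a}\le e^k\|\Sigma\|^{k/2-\eta k/4}$. For $k\ge8/\eta$, (20) and (21) yield

$$\mathbb E_{\tilde\pi}\big[\|\Sigma\|\mathbf 1_{\|\Sigma\|\ge t_0}\big]\le\big(eC_0C_1t_0^{-\eta/8}\big)^k\le e^{-k},$$

once $t_0$ is a sufficiently large constant.

From now on, $\mathbb E$ and $\mathbb P$ refer to $\tilde\pi$ conditioned on the open convex set $\Omega=\{\Lambda\succ I/(2t_0)\}$. The cap is inactive on $\Omega$. Since $|g(a,\Sigma)+\hat\mu|\lesssim\|\Sigma\|$ for all $\Sigma$,

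$$\nabla\mathcal R^M(a)=\mathbb E\,g(a,\Sigma)+O(e^{-k}),\qquad\mathbb P(\|\Sigma\|\ge t_0)\le2e^{-k}.\tag{22}$$

**Step 2: fluctuations.** We use the Brascamp–Lieb inequality (Brascamp and Lieb, 1976; see Bobkov and Ledoux, 2000). For a probability density proportional to $e^{\ell}$ on an open convex set, with $\nabla^2\ell\prec0$, and a bounded smooth $\varphi$, it states that

$$\operatorname{Var}\varphi\le\mathbb E\big\langle\nabla\varphi,(-\nabla^2\ell)^{-1}\nabla\varphi\big\rangle.$$

The proof of (7) applies unchanged to $\ell_a$. On $\Omega$ we have $\operatorname{tr}(\Sigma A_a)\lesssim1$. So for large $k$, the second derivative of $-\ell_a$ in the direction $\Lambda^{1/2}H\Lambda^{1/2}$ is at least $k|H|^2/4$. For unit vectors $v,w$, the derivative of $v^\top\Sigma w$ in this direction is $-v^\top\Sigma^{1/2}H\Sigma^{1/2}w$, of size at most $2t_0|H|$.

Writing $\bar\Sigma=\mathbb E\Sigma$ and $\Delta=\Sigma-\bar\Sigma$, we obtain $\mathbb E(v^\top\Delta w)^2\le16t_0^2/k$. By spectral decomposition, $\|\mathbb E[\Delta A\Delta]\|\lesssim\|A\|_1/k$ for every symmetric $d\times d$ matrix $A$. Apply this to $\Xi_a$ and to $I$, and use $0\preceq\Delta P\Delta\preceq\|P\|\Delta^2$. This gives

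$$\|\mathbb E[\Delta\Xi_a\Delta]\|\lesssim\frac1k+\frac{dq}{k^2},\qquad\|\mathbb E[\Delta P\Delta]\|\lesssim\frac d{k^2}.\tag{23}$$

**Step 3: integration by parts.** Let $\chi(\Lambda)=\min\{1,(2t_0\lambda_{\min}(\Lambda)-1)_+\}$. This function vanishes outside $\Omega$, equals $1$ when $\|\Sigma\|\le t_0$, and is $2t_0$-Lipschitz in operator norm. By (17), $\|\nabla\ell_a\|\lesssim k$ on $\Omega$.

Thus $\chi e^{\ell_a}$ is locally Lipschitz and integrable, with integrable derivatives. Its derivative in each direction $vv^\top$ therefore integrates to zero. By (22), $\|\mathbb E\nabla\ell_a\|\lesssim ke^{-k}$.

Taking expectations in (17) now gives

$$\Psi(\bar\Sigma)=\mathbb E[\Delta\Xi_a\Delta]+O(1/k),$$

while $\Psi(\Sigma_k(a))=O(1/k)$. By (16) and (23),

$$\|\bar\Sigma-\Sigma_k(a)\|\lesssim k^{-2}+dq/k^3.$$

Finally, taking expectations in (18) gives

$$\mathbb E\,g(a,\Sigma)-g(a,\Sigma_k(a))=-\big(\mathbb E[\Delta P\Delta]Z_a\big)u+O\big(\|\bar\Sigma-\Sigma_k(a)\|+k^{-2}\big).$$

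The first term is $O(dr/k^3)$ by (15) and (23). Since $q\le r$, the lemma follows from (22). ∎

### B.2 Proof of Proposition 2

We use the original coordinates and the notation of the proof of Theorem 1. We may assume $\theta>0$, since the case $\theta=0$ follows by taking a limit.

**Contraction.** Write $N_\kappa T_a=T_1+T_2$, where $T_1=S+VV^\top$ and $T_2=\Sigma+\operatorname{ptr}Q'$. Let $\Sigma\preceq2S/\kappa$ and $\|H\|\le1$. By (6) and (8),

$$\pm\dot T_1\preceq\theta VV^\top+\theta^{-1}\dot V\dot V^\top\preceq\theta T_1.$$

Also $\pm\dot\Sigma\preceq\Sigma$ and $\pm\dot Q'\preceq Q'LQ'\preceq Q'$. Hence $\pm\dot T_2\preceq T_2\preceq cT_1$, with $c=2(q+1)/\kappa$. Since $(1-\gamma)c=\gamma-\theta$,

$$\pm(\dot T_1+\dot T_2)\preceq\theta T_1+T_2\preceq\gamma(T_1+T_2).$$

Join $\Sigma_0,\Sigma_1\in\mathcal C_\kappa$ by the path $\Sigma_s=\Sigma_0^{1/2}(\Sigma_0^{-1/2}\Sigma_1\Sigma_0^{-1/2})^s\Sigma_0^{1/2}$. It satisfies

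$$\Sigma_s\preceq(1-s)\Sigma_0+s\Sigma_1\preceq2S/\kappa,\qquad\pm\dot\Sigma_s\preceq d_T(\Sigma_0,\Sigma_1)\Sigma_s.$$

For every $v\ne0$, the derivative of $\log v^\top T_a(\Sigma_s)v$ thus has size at most $\gamma\,d_T(\Sigma_0,\Sigma_1)$. Integrating over $s$ and maximizing over $v$ proves the contraction.

**Hessian.** The lower bound is in Theorem 1. Fix a direction $v$ for $a$, and put $\sigma=(1+h)v^\top\Sigma v$. The derivative of $X$ in this direction is $[v,vu^\top]$. Therefore

$$D_a^2\Phi_\kappa[v,v]\le\sigma,\qquad\big|D_aD_L\Phi_\kappa[v,\dot L]\big|=\big|\langle[v,vu^\top],\dot V\rangle\big|\le\sqrt{\sigma t}\,|H|.$$

At a nondegenerate interior maximum, the Hessian of the value function is the full second-order form maximized over $\dot L$. By (7) and (8),

$$v^\top\nabla^2\mathcal R_\kappa(a)v\le\max_{s\ge0}\big\{\sigma+2s\sqrt{\sigma t}-(\kappa/2-t)s^2\big\}=\frac\sigma{1-2t/\kappa}\le\beta|v|_S^2.\qquad∎$$

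### B.3 Proof of Theorem 2

Write $a_0=\lambda\delta_{\rm Mwz}$ and $a^*=\lambda\delta_M^*$.

**Distance to Markowitz.** The point $a_0$ minimizes $F(a)=-a^\top\hat\mu+\frac{1+h}2|a|^2$ on $\lambda\mathcal D$, and $|a_0|\le K$. By (15) and (19), $|\nabla\mathcal R_k(a_0)-\nabla F(a_0)|\lesssim\sqrt r/k$. Lemma 2 at $a_0$ gives

$$|\hat a_k-a_0|\lesssim\sqrt r/k\lesssim k^{-1/2}.$$

**Distance to Bayes.** The map $a\mapsto\sqrt{\operatorname{tr}(MA_a)}=|M^{1/2}[a,Z_a]|$ has Lipschitz constant at most $\sqrt{(1+h)\|M\|}\lesssim\sqrt{k\log k}$. By (9), there is a constant $\varrho\in(0,1]$ such that Lemma 4 applies on the ball $|a-a_0|\le\varrho$, with $\eta=1/(2K)$ and $K'=K+1$. Here we take $C\ge2t_0$.

For large $k$ we have $|\hat a_k-a_0|\le\varrho/2$. By Lemmas 2 and 4, every $a\in[\hat a_k,a^*]$ within $\varrho/2$ of $\hat a_k$ satisfies

$$|a-\hat a_k|\lesssim k^{-2}+dr/k^3\lesssim1/k.$$

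For large $k$, no point of the segment is then at distance exactly $\varrho/2$ from $\hat a_k$. The whole segment is within that distance, and taking $a=a^*$ proves (10).

**The VB decision.** Let $c=k/\nu$, so that $1\lesssim c\le1$ and $1-c\le2d/k$. By (19), $|\nabla\mathcal R_\nu(\hat a_k)-\nabla\mathcal R_k(\hat a_k)|\lesssim d/k$. Lemma 2 gives $|\hat a_\nu-\hat a_k|\lesssim d/k$, which completes (11). Both minimizers are bounded, so $\theta_\kappa(\hat a_\kappa)<1$ for $\kappa\in\{k,\nu\}$ and large $k$.

**Cones.** If $\mathcal D$ is a cone, the function $a\mapsto c\,\mathcal R_\nu(a/c)$ is minimized on $\lambda\mathcal D$ at $c\,\hat a_\nu$. It is strongly convex with modulus at least $k/N$, and its gradient is $\nabla\mathcal R_\nu(a/c)$.

Take $a=\hat a_k$ and $\Sigma'=\Sigma_\nu(a/c)/c\preceq2I$. We have

$$c^2\Xi_{a/c}=aa^\top+(cZ+au^\top)(cZ+au^\top)^\top-c^2\operatorname{ptr}P=\Xi_a+O(d/k).$$

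Hence (17) gives $\Psi(\Sigma')=O(d/k)$, and (16) gives $\Sigma'=\Sigma_k(a)+O(d/k^2)$. By (18),

$$\nabla\mathcal R_\nu(a/c)=-\hat\mu+\Sigma'\big((1+h)a+cZu\big)-c\big(\Sigma'P\Sigma'(cZ+au^\top)\big)u+O(k^{-2}).$$

This differs from $\nabla\mathcal R_k(a)$ by

$$O\big(d/k^2+(1-c)(|Zu|+\|P\|)\big)=O(d\sqrt r/k^2).$$

Lemma 2 gives $|c\,\hat a_\nu-\hat a_k|\lesssim d\sqrt r/k^2$. The right side of (10) is at most of this order, and $1/c=1+(d+1)/k$. This proves (12). ∎

**Sharpness of $k^{-2}$.** Take the GW model with $d=1$, $P_0=0$ and $\mathcal D=\mathbb R$, and let $\hat\mu$ have a nonzero limit. Then $a^*$ has the same limit, and (17) and (18) are exact.

At $a=a^*$, repeat Step 3 of Lemma 4 with $\chi\Delta$ in place of $\chi$. This gives $\mathbb E[\Delta\Psi(\Sigma)]=2\mathbb E\Sigma^2+O(ke^{-k})$. The left side is $(k+O(1))\mathbb E\Delta^2$, and $\mathbb E\Sigma^2\to1$. So $\mathbb E\Delta^2\sim2/k$.

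Since $\Psi(\bar\Sigma)=(1+h)a^2\,\mathbb E\Delta^2+O(ke^{-k})$ and $\Psi(\Sigma_k(a))=0$, we get $\bar\Sigma-\Sigma_k(a)\sim2a^2/k^2$. The derivative of $\mathcal R^M$ vanishes at $a^*$, so $|\mathcal R_k'(a^*)|\sim2|a^*|^3/k^2$. The Hessian bound of Proposition 2 then gives $|\hat a_k-a^*|\gtrsim k^{-2}$.

### B.4 Proofs of the Corollaries

In Corollary 1, $\hat B$ converges, and $G/n$ and $\hat\Sigma$ have positive definite limits. Comparing consecutive averages shows that $|x_{n+1}|^2/n\to0$. Thus $h\to0$, $\|P\|=O(1/n)$ and $\|Z\|^2=O(1/n)$. Compactness of $\mathcal D$ gives Assumption 1(c) and $\operatorname{tr}(MA_{\lambda\delta_{\rm Mwz}})=O(m_n)$. So Theorem 2 applies for large $n$, with $k\sim n$ and $r=o(n)$.

In Corollary 2, the extreme eigenvalues of the whitened sample covariance converge to $(1\pm\sqrt\phi)^2$ (Bai and Yin, 1993). Also $|\hat\mu|^2=|\mu_*|^2+\operatorname{tr}(\Sigma_*)/n+o_{\mathbb P}(1)$. With probability tending to one, $|\hat\mu|$ and the eigenvalues of $\hat\Sigma$ therefore lie in a fixed compact subset of $(0,\infty)$. The same then holds for $|\delta_{\rm Mwz}|$. By Section 4.1, Assumption 1 and (9) hold on this event for large $n$, with $r\le2$. The claims follow from (10)–(12). ∎

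### B.5 Proof of Theorem 3

We use the original coordinates and write $m=m_n$. Note that $n+\log m=o(m)$ and $k(\log m)/m\to b$. We first show that, for every $a$,

$$\frac{\log\mathcal I(a)}m\to\tfrac12\big(|a|^2-b\big)_+.\tag{24}$$

**Upper bound.** Let $\tau=\operatorname{tr}A_a$, which tends to $|a|^2$. The convex function $s\mapsto\tau s-k\log s$ attains its maximum on $[1,m]$ at an endpoint. By (14), on $\{\|\Sigma\|\le m\}$,

$$e^{f_a}\le\max(1,\|\Sigma\|)^{k/2}\exp\big\{\tfrac12\max(\tau,\ \tau m-k\log m)\big\}.$$

Since $\hat\Sigma$ converges, (20) gives $\mathbb E_\omega\|\Sigma\|^{k/2}\le e^{O(n)}$. This proves the upper bound in (24).

**Lower bound.** The proof of (21) gives $\mathcal I(a)\ge e^{-O(n)}$. For $a\ne0$, put $v=a/|a|$ and fix $\varepsilon>0$. Consider the operator-norm ball of radius $\varepsilon/m$ around

$$\Lambda_*=\tfrac{1+\varepsilon}m\,vv^\top+(I-vv^\top).$$

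For large $n$, every $\Lambda$ in this ball satisfies

$$\Sigma\preceq mI,\qquad a^\top\Sigma a\ge\frac{m|a|^2}{1+2\varepsilon},\qquad\det\Lambda\ge\frac{2^{-d}}m.$$

On the ball we also have $\operatorname{tr}(S\Lambda)=O(n)$ and $\log\det(I+\Sigma P)=O(\log m)$. The logarithm of its volume is $O(\log m)$. By Stirling's formula, the logarithm of the normalizing constant of $\omega$ is $O(n)$. Hence

$$\log\mathcal I(a)\ge\frac{m|a|^2}{2(1+2\varepsilon)}-\frac k2\log m-O(n+\log m).$$

Letting $n\to\infty$ and then $\varepsilon\to0$ proves (24).

**Minimizers.** By (13), $\mathcal R^M/m$ has the same pointwise limit. Pointwise convergence of finite convex functions on an open convex set is locally uniform (Rockafellar, 1970, Theorem 10.8). So every limit point $\bar a$ of $a^*=\lambda\delta_M^*$ minimizes $(|a|^2-b)_+$ on the compact set $\lambda\mathcal D$. If $\lambda^2|\delta_{\min}|^2\ge b$, the only such point is $\lambda\delta_{\min}$.

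Otherwise $|\bar a|^2\le b$, and the open ball $\mathcal B=\{|a|^2<b\}$ meets $\lambda\mathcal D$. For $a\in\mathcal B$, Lemma 4 applies along the segment $[0,a]$ with a fixed $\eta>0$. Integrating the gradient, and using (19) and $\mathcal R^M(0)=0$, gives

$$\mathcal R^M(a)\to F_\infty(a)=\tfrac12a^\top\Sigma_\infty a-a^\top\mu_\infty.$$

This convergence is locally uniform on $\mathcal B$.

Take $a\in\mathcal B\cap\lambda\mathcal D$ and $s\in(0,1)$. Convexity and the optimality of $a^*$ give $\mathcal R^M((1-s)a^*+sa)\le\mathcal R^M(a)$. Since $(1-s)\bar a+sa\in\mathcal B$, passing to the limit gives $F_\infty((1-s)\bar a+sa)\le F_\infty(a)$. Letting $s\to0$ gives $F_\infty(\bar a)\le F_\infty(a)$.

The set $\mathcal B\cap\lambda\mathcal D$ is dense in $\overline{\mathcal B}\cap\lambda\mathcal D$. So $\bar a$ is the unique minimizer of $F_\infty$ on the latter set. ∎

## C Derivation of the Fixed-Point Operator and Objective Function

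*Proof of Lemma 1.* Under $\pi_n$, given $(y,W)$, the variable $\operatorname{tr}[\Lambda(S+WW^\top+ee^\top)]$ is $\chi^2_{Nd}$. It has an exponential moment, so it is integrable under every $\rho\in\mathcal F$. By independence, $L=\mathbb E_\rho\Lambda$ is finite and positive definite, and $y$ and $W$ have finite second moments.

Let $w_L$ be the density of $\mathcal W(N,L/N)$. Up to a constant factor, $(\det\Lambda)^{(N-d-1)/2}$ equals $w_L(\Lambda)(\det L)^{N/2}e^{N\operatorname{tr}(L^{-1}\Lambda)/2}$. Writing $\mathrm{Ent}$ for differential entropy, (3) gives

$$\begin{aligned}J(a,\rho)={}&\text{const}-\mathrm{KL}(\rho_\Lambda,w_L)+\tfrac N2\log\det L-\tfrac12\operatorname{tr}(SL)+\mathrm{Ent}(\rho_y)+\mathrm{Ent}(\rho_W)\\&-\mathbb E_\rho\Big[a^\top\hat\mu+a^\top e+\tfrac12e^\top Le+\tfrac12\langle W,(L+P)W\rangle+\langle Z_a,W\rangle\Big].\end{aligned}$$

For fixed $L$, the unique best choice of $\rho_\Lambda$ is $w_L$. For fixed means and covariances $C_y,C_W$, the entropies are uniquely maximized by Gaussians.

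The expectation in the second line equals the bracket evaluated at the means, plus $\frac12\operatorname{tr}(LC_y)+\frac12\operatorname{tr}[(LU+P)C_W]$. The unique optimum is therefore

$$\mathbb E_\rho e=-\Sigma a,\qquad\mathbb E_\rho W=-QZ_a,\qquad C_y=\Sigma,\qquad C_W=(LU+P)^{-1}.\tag{25}$$

Since $L$ and $U$ commute, $\det(LU+P)=\det U\,(\det L)^q\det(I+\Sigma P')$. Substituting (25) and using $N-1-q=\nu$ gives (5) for $\kappa=\nu$. The general case follows from the definition of $J_\kappa$.

Differentiating (5) gives $\nabla_a\Phi_\kappa=g(a,\Sigma)$, which equals $-\mathbb E_\rho y$ by (25). It also gives

$$2\nabla_L\Phi_\kappa=\kappa\Sigma-S+q\Sigma-\operatorname{ptr}Q'-\Sigma aa^\top\Sigma-(QZ_a)(QZ_a)^\top=N_\kappa\big(\Sigma-T_a(\Sigma)\big).$$

It remains to identify the mean-field equations. Those for $\rho_y$ and $\rho_W$ say that these laws are Gaussian with the covariances in (25), and that their means form a stationary point of the bracket above. The bracket is strictly convex, so the means are those in (25).

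The equation for $\rho_\Lambda$ says that it is Wishart with $N$ degrees of freedom and inverse scale $S+\mathbb E_\rho[WW^\top+ee^\top]$. Since $U^{1/2}C_WU^{1/2}=Q'$, this matrix is $NT_a(\Sigma)$ with $\kappa=\nu$. Given $\mathbb E_\rho\Lambda=L$, the equation therefore holds exactly when $\rho_\Lambda=w_L$ and $\Sigma=T_a(\Sigma)$. ∎
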